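\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{trace}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Data-driven Stabilization without Controllability: Harmonic Excitation
and the Length of Noisy Open-loop Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Persis and Tesi showed that a linear matrix inequality built from one
trajectory yields a stabilizing gain, provided that the data excite the whole
input-state space and the noise is small. We give a semidefinite program for
which only the sinusoidal motions of the system need to be excited above the
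noise. It uses a lower bound $\mu$ on the stabilizability margin and does not
require controllability. We then consider process and measurement noise of any
power $\sigma^2$ that does not depend on the input. Given $\mu$ and a bound on
the system norm, one open-loop experiment with a bounded random input and
$n(n+m)(\mu^{-1}+\sigma^2\mu^{-4})$ samples, up to logarithmic factors,
stabilizes a system with $n$ states and $m$ inputs with high probability,
whatever its spectrum and initial state. Conversely, for $n\ge8$, small $\mu$
and process noise of level $\sigma\ge\mu$, every method that uses a bounded
open-loop input and returns a linear time-invariant controller needs order
$\sigma^2\mu^{-4}$ samples in the worst case. The design extends to
input-output data from stabilizable and observable multivariable systems.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} experiment reveals some parts of a system clearly and
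leaves others buried in noise. For identification every part matters. For
stabilization this need not be so, since a well damped state that the input
hardly reaches is both difficult to learn and harmless.

Direct data-driven control is a natural setting in which to exploit this
difference. Starting from the fundamental lemma \cite{willems}, De Persis and
Tesi \cite[Theorem 3]{dpt} reduced stabilization to a Linear Matrix Inequality
(LMI) in the data, assuming that the input-state data matrix has full row rank.
They also proved that a variant of the LMI works when the signal-to-noise ratio
is large enough \cite[Theorem 5]{dpt}. Their way of securing the rank condition
is controllability. The question studied here is whether robust
stabilizability alone is enough when the data are noisy, and how long the
experiment must then be.
\smallskip

\emph{Literature review}

The informativity approach \cite{informativity} asks for a gain that stabilizes
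all the models consistent with the data. Under energy bounds on the noise,
exact LMI tests for a common quadratic Lyapunov function are known for process
noise \cite{slemma,petersen} and for measurement errors \cite{measurement}.
Peregudin and Dinh showed that this requirement has a noise ceiling which no
experiment length overcomes. They computed the ceiling for scalar systems
\cite{pd1} and proved that, under spectral conditions, it is of the order of
the least singular value of the controllability matrix \cite{pd2}. Closest to
our aim is the work of Shakouri \emph{et al.} \cite{prior}, where prior
knowledge of stabilizability is used to relax the rank condition for noise-free
data.

Statistical results allow large noise under other restrictions. The analysis in
\cite{dean} resets the system. The single-trajectory results in
\cite{sarkar,treven} use exact states, independent process noise and a
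regularity condition on the unstable eigenvalues. In \cite{faradonbeh}
stabilizability suffices, but the noise must excite all the states and the
input grows with the state. Arbitrary input-independent noise is treated in
\cite{simchowitz} for spectral radius at most one, and adversarial process
noise in \cite{chenhazan} under controllability and with exponentially large
inputs. Lower bounds that are exponential in the dimension are known for
certain classes of systems \cite{tsiamis,zeng}.
\smallskip

\emph{Harmonic excitation and paper contribution}

We measure stabilizability by a margin $\mu$, the reciprocal of an achievable
closed-loop $H_\infty$ norm, and assume that a lower bound on it is available.
Theorem \ref{th:design} gives a semidefinite program that returns a stabilizing
gain whenever the data excite the amplitudes of the sinusoidal trajectories of
the system, and the noise relative to this excitation is below $\mu$ divided by
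a squared logarithm. In the remaining directions the signal-to-noise ratio may
be arbitrarily small. Apart from the logarithm, the threshold cannot be
improved by more than a constant factor.

Theorem \ref{th:main}, the main result, shows how to obtain such data from one
open-loop trajectory with inputs in $\{-1,0,1\}$. The noise may affect both the
dynamics and the measurements and may have any power $\sigma^2$, but it must
not depend on the random input. Given also a bound on the system norm,
$n(n+m)(\mu^{-1}+\sigma^2\mu^{-4})$ samples suffice with high probability, up
to logarithms. No controllability constant or spectral condition appears.
Theorem \ref{th:lower} shows that order $\sigma^2\mu^{-4}$ is necessary for
bounded open-loop experiments and linear time-invariant (LTI) controllers, when
$n\ge8$, $\mu$ is small and $\sigma\ge\mu$. To our knowledge, neither a
polynomial bound under these assumptions nor the exponent of $\mu$ was known.
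Output feedback is treated in Section \ref{sec:io}, and Section
\ref{sec:end} discusses the limits of the results.

Several ingredients are borrowed. Maximizing a trace under a data-based Riccati
inequality appears in \cite{informativity}, and slack variables and
regularization in \cite{deepc,dorfler}. Correlating the data with instruments
is classical; see \cite{steentjes} for its use in data-driven control and
\cite{phillips} for instruments taken from the future of an explosive process.
Mixing correlated and raw data is the idea of $k$-class estimators
\cite{theil}. Subsampled annihilating filters are used in \cite{simchowitz},
and the particular filter of Lemma \ref{lem:filter} is the construction of
Ostrovskii \cite{ostrovskii}. Omitted values of analytic functions as an
obstruction to stabilizing three systems come from \cite{blondel}.

\subsection{Notation}

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^*Px$. The symbol
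$\|\cdot\|$ denotes the spectral norm of a matrix and the $\ell_2$ norm of a
sequence, and $\|\cdot\|_\infty$ the maximum of the spectral norm on the unit
circle. Vertical stacking is denoted by $\col$, convolution by $*$, and the
Moore--Penrose inverse by $\dag$. Time intervals consist of integers, and
$u_{[i,j]}=\col(u(i),\dots,u(j))$. A vector indexed by an interval is
identified with a sequence vanishing outside that interval. Logarithms are
natural.

\section{Stabilizability margin and harmonic excitation}

Consider the real system
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k)=\Theta\xi(k),\qquad
\Theta:=\begin{bmatrix}B&A\end{bmatrix},\quad \xi:=\col(u,x),
\end{equation}
with $n$ states and $m$ inputs.
\smallskip

\begin{definition}
System \eqref{sys} has \emph{margin} $\mu\in(0,1]$ if there is a gain $K_0$
such that $A+BK_0$ is Schur stable and
\[
G(z):=\begin{bmatrix}K_0\\ I\end{bmatrix}(zI-A-BK_0)^{-1}=\sum_{j\ge1}G_jz^{-j}
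\]
satisfies $\|G\|_\infty\le1/\mu$. \qedp
\end{definition}
\smallskip

By the small-gain theorem, $K_0$ then tolerates all perturbations of $\Theta$
of norm less than $\mu$. Every stabilizable system has margin $\mu$ for all
sufficiently small $\mu$. The gain $K_0$ is unknown and is used only in the
proofs.

The proofs also use the linear quadratic regulator with unit weights. Let
$|x|_{P_*}^2$ be the least value of $\sum_{k\ge0}|\xi(k)|^2$ over the
trajectories of \eqref{sys} starting at $x$, and put $R=I+B^\top P_*B$,
$K_*=-R^{-1}B^\top P_*A$ and $A_*=A+BK_*$. Then $A_*$ is Schur stable, and the
Riccati equation reads
\begin{equation}\label{riccati}
|\xi|^2+|\Theta\xi|_{P_*}^2-|x|_{P_*}^2=|u-K_*x|_R^2
\qquad\text{for all }\xi=\col(u,x).
\end{equation}

\begin{lem}\label{lem:margin}
Let system \eqref{sys} have margin $\mu$.
\begin{itemize}
\item[(i)] $\|G_j\|\le2\mu^{-1}(1-\mu/2)^j$ for all $j\ge1$.
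\item[(ii)] If square-summable sequences $(\xi(k))_{k\ge0}$ and
$(d(k))_{k\ge-1}$ satisfy $x(0)=\bar x+d(-1)$ and $x(k+1)=\Theta\xi(k)+d(k)$,
then $|\bar x|_{P_*}\le\|\xi\|+\|d\|/\mu$.
\item[(iii)] $P_*\preceq\mu^{-2}I$, and the spectral radius $\rho$ of $A_*$
satisfies $\rho^2\le1-\mu^2$.
\end{itemize}
\end{lem}
\smallskip

\emph{Proof.} See the Appendix. \qedp
\smallskip

\begin{definition}
A vector $\xi=\col(u,x)\in\mathbb C^{m+n}$ is \emph{harmonic} if
$\Theta\xi=\lambda x$ for some $|\lambda|=1$, that is, if $\lambda^k\xi$ is a
trajectory of \eqref{sys}. \qedp
\end{definition}
\smallskip

By \emph{data} we mean real matrices $U$, $X_0$, $X_1$ such that
\begin{equation}\label{data}
X_1=\Theta S+\Delta,\qquad S:=\col(U,X_0),
\end{equation}
where the error $\Delta$ is unknown. The columns may be samples or linear
combinations of samples.
\smallskip

\begin{assumption}\label{ass:exc}
\emph{(Harmonic excitation)} The matrix $S$ has full row rank, and every
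harmonic vector $\xi$ equals $Sg$ for some complex $g$ with $|g|\le|\xi|$.
\qedp
\end{assumption}
\smallskip

The rank requirement is only a convenience. Appending the columns $\vartheta I$
to $S$ and zero columns to $X_1$ enforces it, and adds at most
$\vartheta\|\Theta\|$ to $\|\Delta\|$, where $\vartheta>0$ is as small as we
like.

\section{Data-driven control design without controllability}\label{sec:design}

Define
\begin{equation}\label{eta}
\eta:=\frac{1}{25\log^2(16n/\mu^2)},\qquad \kappa:=\frac1{\eta\mu^2},\qquad
H(P):=S^\top S+\eta I+X_1^\top PX_1,
\end{equation}
and consider the following program in the symmetric $n\times n$ matrix $P$:
\begin{equation}\label{sdp}
\max_{P\succeq0}\ \tr P\qquad\text{subject to}\qquad
\begin{bmatrix}H(P)-X_0^\top PX_0&X_0^\top P\\ PX_0&\kappa I-P\end{bmatrix}
\succeq0 .
\end{equation}
The program is always feasible. It describes a quadratic control problem in
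which the state may also be moved directly, at the high price $\kappa$. This
keeps the cost finite when the noise creates spurious unstable modes in poorly
excited directions.
\smallskip

\begin{lem}\label{lem:opt}
Program \eqref{sdp} has a unique optimizer $P$. If system \eqref{sys} has
margin $\mu$ and $\|\Delta\|\le\eta\mu$, then $P_*\preceq(1+2\eta)P$.
\end{lem}
\smallskip

\emph{Proof.} For $P\succeq0$ define the symmetric matrix $\mathcal R(P)$ by
\begin{equation}\label{bellman}
|x|^2_{\mathcal R(P)}=\min_g\ \kappa|X_0g-x|^2+|Sg|^2+\eta|g|^2+|X_1g|_P^2 .
\end{equation}
The map $\mathcal R$ is continuous and monotone, and
$0\preceq\mathcal R(P)\preceq\kappa I$. Evaluating the block matrix in
\eqref{sdp} on $\col(g,X_0g-x)$ shows that the constraint is equivalent to
$P\preceq\mathcal R(P)$. The iterates of $\mathcal R$ starting at $\kappa I$
decrease to a fixed point, and by induction they dominate every feasible
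matrix. This fixed point is therefore the unique optimizer $P$.

Fix $y(0)=\bar x$. Recursively, let $g(k)$ be the minimizer in \eqref{bellman}
for $x=y(k)$, and set $y(k+1)=X_1g(k)$, $e(k)=X_0g(k)-y(k)$ and $\xi(k)=Sg(k)$.
Since $P=\mathcal R(P)$, summing over $k$ gives
\[
\kappa\|e\|^2+\|\xi\|^2+\eta\|g\|^2\le|\bar x|_P^2 .
\]
By \eqref{data}, the state component of $\xi$ satisfies $x(0)=\bar x+e(0)$ and
$x(k+1)=\Theta\xi(k)+\Delta g(k)+e(k+1)$. Lemma \ref{lem:margin}(ii) and the
Cauchy--Schwarz inequality yield
\[
|\bar x|_{P_*}\le\|\xi\|+\|e\|/\mu+\eta\|g\|\le\sqrt{1+2\eta}\,|\bar x|_P ,
\]
as claimed. \qedp
\smallskip

\begin{theorem}\label{th:design}
Let system \eqref{sys} have margin $\mu$, let Assumption \ref{ass:exc} hold,
and let $\|\Delta\|\le\eta\mu$. If $P$ is the optimizer of \eqref{sdp}, then
\begin{equation}\label{gain}
K=UQ(X_0Q)^{-1},\qquad Q:=H(P)^{-1}X_0^\top,
\end{equation}
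makes $A+BK$ Schur stable.
\end{theorem}
\smallskip

\emph{Proof.} The gain $K$ need not be close to $K_*$. We show instead that
their difference is small as seen from the input. Write $H=H(P)$ and
$J=H-X_0^\top PX_0$. The matrix $X_0Q$ is invertible because $H\succ0$ and
$X_0$ has full row rank.

\emph{Step 1: two pointwise bounds.} We claim that, for every real $g$ and
$\col(u,x)=Sg$,
\begin{equation}\label{pointwise}
|Px|^2\le\kappa\,g^\top Jg,\qquad |u-Kx|_R^2\le(1+3\eta)\,g^\top Jg .
\end{equation}
The constraint in \eqref{sdp} remains true when $\kappa I-P$ is replaced by
$\kappa I$, so the first bound follows from a Schur complement. For the second,
let $g_0=Q(X_0Q)^{-1}x$, $f=g-g_0$ and $a=u-Kx$. Then $Sf=\col(a,0)$. Since
$X_0f=0$ and $HQ=X_0^\top$, we have $f^\top Jg_0=0$. As $J\succeq0$, it follows
that
\[
g^\top Jg\ge f^\top Jf=|a|^2+\eta|f|^2+|X_1f|_P^2 .
\]
Moreover $Ba=X_1f-\Delta f$. By Lemmas \ref{lem:margin}(iii) and \ref{lem:opt},
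\[
|Ba|_{P_*}\le\sqrt{1+2\eta}\,|X_1f|_P+\eta|f|
\le\sqrt{1+3\eta}\,\big(|X_1f|_P^2+\eta|f|^2\big)^{1/2}.
\]
Since $|a|_R^2=|a|^2+|Ba|_{P_*}^2$, the claim follows.

\emph{Step 2: a Hankel norm bound.} Let $b$ be a real sequence with finite
support in $k<0$ and $\|b\|\le1$. Let $\xi$ be the trajectory of \eqref{sys} on
$\mathbb Z$ that vanishes in the remote past and obeys $u=K_*x+R^{-1/2}b$.
Summing \eqref{riccati} gives
\[
\|\xi\|=\|b\|\le1,\qquad \sum_{k\ge0}|\xi(k)|^2=|x(0)|_{P_*}^2\le1 .
\]
At each frequency, the Fourier transform of $\xi$ is a harmonic vector. By
Assumption \ref{ass:exc} and Parseval's identity, $g(k):=S^\dag\xi(k)$
satisfies $\|g\|\le1$. Also $Sg(k)=\xi(k)$ and $X_1g(k)=x(k+1)+\Delta g(k)$.
Let $s^2:=\sum_{k\ge0}g(k)^\top Jg(k)$, with $s\ge0$. Expanding and
telescoping,
\[
s^2=|x(0)|_{P_*}^2-|x(0)|_P^2+\sum_{k\ge0}
\Big(\eta|g(k)|^2+|\Delta g(k)|_P^2+2\,x(k+1)^\top P\Delta g(k)\Big).
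\]
The first difference is at most $2\eta$ by Lemma \ref{lem:opt}. The three sums
are at most $\eta$, $\kappa\eta^2\mu^2=\eta$ and
$2\sqrt\kappa\,s\,\eta\mu=2\sqrt\eta\,s$, where we used $P\preceq\kappa I$ and
the first bound in \eqref{pointwise}. Thus $s^2\le4\eta+2\sqrt\eta\,s$, that
is, $s\le(1+\sqrt5)\sqrt\eta$. Since $\eta<1/6$, the second bound in
\eqref{pointwise} gives
\begin{equation}\label{hankel}
\sum_{k\ge0}|(K-K_*)x(k)|_R^2\le16\eta .
\end{equation}
Define
\[
E(z):=zR^{1/2}(K-K_*)(I-zA_*)^{-1}BR^{-1/2}=\sum_{j\ge1}E_jz^j .
\]
For $k\ge0$ we have $R^{1/2}(K-K_*)x(k)=\sum_{j\ge1}E_{k+j}b(-j)$. Hence
\eqref{hankel} says that the Hankel operator $[E_{i+j+1}]_{i,j\ge0}$ has norm
at most $4\sqrt\eta$.

\emph{Step 3: small gain.} For $|z|<1$ we have
$E'(z)=\sum_{i,j\ge0}z^iE_{i+j+1}z^j$, so $\|E'(z)\|\le4\sqrt\eta/(1-|z|^2)$.
Integrating along a radius from $E(0)=0$,
\begin{equation}\label{radial}
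\|E(z)\|\le2\sqrt\eta\,\log\frac{2}{1-r}\qquad\text{for }|z|=r<1 .
\end{equation}
We now use Bernstein's inequality for rational functions \cite{borwein}: if
$f(z)=p(z)/\prod_{i=1}^n(1-\lambda_iz)$ with $\deg p\le n$ and
$|\lambda_i|\le\rho<1$, then
$\|f'\|_\infty\le n\frac{1+\rho}{1-\rho}\|f\|_\infty$. Apply it to
$a_1^*E(z)a_2$ for unit vectors $a_1,a_2$. By Lemma \ref{lem:margin}(iii) and
the maximum principle, $\|E'(z)\|\le4n\mu^{-2}\|E\|_\infty$ for $|z|\le1$.
Taking $1-r=\mu^2/(8n)$ in \eqref{radial} and integrating from radius $r$ to
radius $1$, we obtain
\[
\|E\|_\infty\le2\sqrt\eta\,\log(16n/\mu^2)+\tfrac12\|E\|_\infty .
\]
By \eqref{eta}, $\|E\|_\infty\le4/5$. Therefore
$\det(I-z(A+BK))=\det(I-zA_*)\det(I-E(z))$ has no zero in $|z|\le1$. \qedp
\smallskip

\emph{Illustrative example.} Let $A={\rm diag}(2,0)$ and $B=\col(1,0)$. The
gain $K_0=[-2\ \ 0]$ shows that the system has margin $\mu=1/\sqrt5$. Harmonic
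vectors have $x_2=0$, so $S={\rm diag}(1,1,t)$ satisfies Assumption
\ref{ass:exc} for every $t>0$. Theorem \ref{th:design} thus tolerates the same
error $\eta\mu$ however small $t$ is. In contrast, if $t\le\eta\mu$ and
$\Delta=0$, the unstabilizable pair $({\rm diag}(2,1),B)$ fits the data within
the bound $\eta\mu$. No gain then stabilizes all the consistent models. \qedp
\smallskip

\begin{rem}
\emph{(Sharpness of the threshold)} Let $\mu\le1/2$. The scalar systems $A=2$,
$B=\pm3\mu$ have margin $\mu$, as their deadbeat gains show. Both are
consistent with $S=I_2$, $X_1=[0\ \ 2]$ and $\|\Delta\|=3\mu$, and they have no
common stabilizing gain. So no formula for $K$ allows $\eta\mu$ to be replaced
by $3\mu$ in Theorem \ref{th:design}. \qedp
\end{rem}

\section{Robustness: input-independent noise of any magnitude}

\subsection{The experiment}

Suppose that one trajectory is recorded from
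\begin{equation}\label{noisy}
x(k+1)=Ax(k)+Bu(k)+v(k),\qquad \zeta(k)=x(k)+w(k),
\end{equation}
where only $u$ and $\zeta$ are known. Then
\begin{equation}\label{zeta}
\zeta(k+1)=A\zeta(k)+Bu(k)+d(k),\qquad d(k):=v(k)+w(k+1)-Aw(k).
\end{equation}
Let $W$, $Z_1$ and $D$ be the matrices whose columns are, respectively,
$\col(u(k),\zeta(k))$, $\zeta(k+1)$ and $d(k)$ for $k\in[0,T-1]$. Thus
$Z_1=\Theta W+D$. When $v=0$, the matrix $-D$ is the one bounded in
\cite[Assumption 2]{dpt}.
\smallskip

\begin{assumption}\label{ass:noise}
The sequences $v$ and $w$ are fixed before the input is drawn, and
$\|D\|^2\le\sigma^2T$. \qedp
\end{assumption}
\smallskip

The noise may be biased, periodic, or chosen with full knowledge of the system
and of the design method. Random noise that is independent of the input and
obeys the bound is covered by conditioning.

Given $\mu\in(0,1]$, $M\ge1$ and $\delta\in(0,1)$, set
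\begin{equation}\label{par}
\vartheta=\frac{\eta\mu}{2M},\quad
\ell=\Big\lceil\frac2\mu\log\frac{16}{\mu^2\vartheta}\Big\rceil,\quad
L=4n\ell,\quad q=(n+m)(4L+1),\quad \beta^2=2q\log\frac{3q}\delta .
\end{equation}
For $k\in\mathcal I:=[2L,T-2L-1]$, the entries of $u(k)$ are independent and
uniform on $\{-1,1\}$. For all other $k\in\mathbb Z$ we set $u(k)=0$. Let
$\Phi$ be the matrix with rows $u_{[k-2L,k+2L]}^\top$, $k\in[0,T-1]$. The data
passed to the program are
\begin{equation}\label{weighted}
S=\begin{bmatrix}W\Psi&\vartheta I_{m+n}\end{bmatrix},\qquad
X_1=\begin{bmatrix}Z_1\Psi&0\end{bmatrix},\qquad
\Psi:=\frac{64\sqrt\ell}{T}\begin{bmatrix}\Phi&\beta I_T\end{bmatrix}.
\end{equation}
They contain the correlations of the record with past and future inputs,
together with a lightly weighted copy of the record itself.

\subsection{Stabilization from one trajectory}

\begin{theorem}\label{th:main}
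There is an absolute constant $C_0$ with the following property. Let system
\eqref{sys} have margin $\mu$ and $\|\Theta\|\le M$, let Assumption
\ref{ass:noise} hold, and let
\begin{equation}\label{length}
T\ge C_0\,n(n+m)\Big(\frac1\mu+\frac{\sigma^2}{\mu^4}\Big)
\Lambda^6\Big(\Lambda+\log\frac1\delta\Big),\qquad
\Lambda:=\log\frac{2(n+m)M}{\mu}.
\end{equation}
Then, with probability at least $1-\delta$ over the input and simultaneously
for all initial states, the gain \eqref{gain} computed from the data
\eqref{weighted} makes $A+BK$ Schur stable.
\end{theorem}
\smallskip

We need three lemmas, all proved in the Appendix. The first provides a filter
that removes every free response and has gain at most two. The filter depends
on $A$, but the design never computes it.
\smallskip

\begin{lem}\label{lem:filter}
There is an even real sequence $h$, depending only on $A$ and $\ell$ and
supported on the multiples of $2\ell$ in $[-L,L]$, such that $h(0)=1$,
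$|h(j)|\le1$ for all $j$, $\|h*a\|\le2\|a\|$ for all square-summable $a$, and
$\sum_jh(j)A^{L+j}=0$. \qedp
\end{lem}
\smallskip

The second lemma embeds a harmonic vector in a trajectory of small energy which
is negligible at the other points of the support of $h$.
\smallskip

\begin{lem}\label{lem:pulse}
Let system \eqref{sys} have margin $\mu$. For every harmonic $\xi$ with
$|\xi|=1$ there is a complex trajectory $\tilde\xi$ of \eqref{sys} on
$\mathbb Z$ such that $\|\tilde\xi\|\le2\sqrt\ell$ and
$|\tilde\xi(0)-\xi|+\sum_{i\ne0}|\tilde\xi(2\ell i)|\le\vartheta/2$. \qedp
\end{lem}
\smallskip

The third lemma concerns the input. Let $\Phi_c$ be the submatrix of $\Phi$
with rows $u_{[k-L,k+L]}^\top$.
\smallskip

\begin{lem}\label{lem:random}
There is an absolute constant $C_1\ge8$ such that, if $T\ge C_1\beta^2$, then:
\begin{itemize}
\item[(i)] $\Phi_c^\top\Phi_c\succeq(T/4)I$ with probability at least
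$1-\delta/3$;
\item[(ii)] for each fixed real matrix $Y$ with $T$ columns and at most $n$
rows, $\|Y\Phi\|\le\beta\|Y\|$ with probability at least $1-\delta/3$. \qedp
\end{itemize}
\end{lem}
\smallskip

\emph{Proof of Theorem \ref{th:main}.} By \eqref{eta} and \eqref{par},
$\eta^{-1}=O(\Lambda^2)$, $\ell=O(\Lambda/\mu)$ and
$\beta^2=O\big(n(n+m)\mu^{-1}\Lambda(\Lambda+\log(1/\delta))\big)$, with
absolute constants. For $C_0$ large enough, \eqref{length} therefore implies
\begin{equation}\label{length2}
T\ge C_1\beta^2,\qquad T\ge2^{14}\,\ell\beta^2\sigma^2/(\eta\mu)^2 .
\end{equation}
We verify the hypotheses of Theorem \ref{th:design}.

\emph{Step 1: the favourable event.} For $k\in\mathcal J:=[L,T-L-1]$, solve
\eqref{zeta} forward from time $k-L$. By Lemma \ref{lem:filter}, the state
$\zeta(k-L)$ cancels from the filtered record, so that
\begin{equation}\label{filtered}
\sum_jh(j)\begin{bmatrix}u(k+j)\\ \zeta(k+j)\end{bmatrix}
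=\mathcal F\,u_{[k-L,k+L]}+\begin{bmatrix}0\\ e(k)\end{bmatrix}.
\end{equation}
Here the matrix $\mathcal F$ depends only on $A$, $B$ and $h$, and $e(k)$ is a
linear function of $d$ that involves neither the input nor the initial state.
Put $e(k)=0$ for $k\notin\mathcal J$. Let the rows of $Y$ be an orthonormal
basis of the row space of $[e(0)\ \cdots\ e(T-1)]$, with $Y=0$ if that space is
trivial, and let $\Pi=Y^\top Y$. Both $D$ and $Y$ are nonrandom and have at
most $n$ rows. By Lemma \ref{lem:random}, with probability at least $1-\delta$,
\begin{equation}\label{event}
\Phi_c^\top\Phi_c\succeq\tfrac T4I,\qquad \|Y\Phi\|\le\beta,\qquad
\|D\Phi\|\le\beta\sigma\sqrt T .
\end{equation}
This event does not involve the initial state. We assume it from now on.

\emph{Step 2: the error.} The data \eqref{weighted} satisfy \eqref{data} with
$\Delta=[D\Psi\ \ {-\vartheta\Theta}]$. By \eqref{length2} and \eqref{event},
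\[
\|\Delta\|^2\le\frac{2^{12}\ell}{T^2}\cdot2\beta^2\sigma^2T+\vartheta^2M^2
\le\Big(\frac12+\frac14\Big)\eta^2\mu^2 .
\]

\emph{Step 3: harmonic excitation.} The matrix $S$ has full row rank by
construction. Fix a harmonic $\xi$ with $|\xi|=1$, take $\tilde\xi$ from Lemma
\ref{lem:pulse}, and let $b$ be its input restricted to $[-L,L]$. The
computation leading to \eqref{filtered}, applied to the noise-free trajectory
$\tilde\xi$, gives $\mathcal Fb=\sum_jh(j)\tilde\xi(j)$. Hence
\begin{equation}\label{b}
|b|\le2\sqrt\ell,\qquad |\xi-\mathcal Fb|\le\vartheta/2 .
\end{equation}
By \eqref{event},
$\Phi_c^\top(I-\Pi)\Phi_c\succeq(T/4-\beta^2)I\succeq(T/8)I$. Define
\[
a=\big(\Phi_c^\top(I-\Pi)\Phi_c\big)^{-1}b,\qquad f=(I-\Pi)\Phi_ca .
\]
Then $|a|\le16\sqrt\ell/T$ and $|\Pi\Phi_ca|\le\beta|a|$. The columns of
$\Phi_c$ and the rows of $Y$ are supported on $\mathcal J$, and hence so is
$f$. Moreover $\Phi_c^\top f=b$ and $\sum_ke(k)f(k)=0$. Multiplying
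\eqref{filtered} by $f(k)$ and summing over $\mathcal J$ gives the exact
identity
\[
W(h*f)=\mathcal Fb .
\]
Regard $a$ as a $\mathbb C^m$-valued sequence on $[-L,L]$, so that $h*a$ is
supported on $[-2L,2L]$. We have $(\Phi_ca)(k)=\sum_ju(k+j)^\top a(j)$ for all
$k\in\mathbb Z$. Since $h$ is even, this implies $h*(\Phi_ca)=\Phi(h*a)$.
Consequently $\xi=Sg$ with
\[
g=\col\Big(\frac{T}{64\sqrt\ell}\,h*a,\ \
-\frac{T}{64\sqrt\ell\,\beta}\,h*(\Pi\Phi_ca),\ \
\frac{\xi-\mathcal Fb}{\vartheta}\Big).
\]
By Lemma \ref{lem:filter} and \eqref{b}, each of the three blocks has norm at
most $1/2$. Thus $|g|\le1$, Assumption \ref{ass:exc} holds, and Theorem
\ref{th:design} applies. \qedp
\smallskip

\emph{Illustrative example.} Let $A=2$, $B=1$, $w=0$, $\sigma\ge4$ and
$|v(k)|\le\sigma/2$. For any input with $|u(k)|\le1$, the model $(2,-1)$
explains the record with the residual $v+2u$, which is bounded by $\sigma$. No
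gain stabilizes both models, so a design that must stabilize every model within
the noise bound fails for every $T$. Theorem \ref{th:main} succeeds with
$T=O(\sigma^2\log(2/\delta))$. The same pair shows why independence is assumed:
the input-dependent noise $v=-Bu$ produces identical records for $B=1$ and
$B=-1$. \qedp
\smallskip

\begin{rem}\label{rem:free}
\emph{(Tuning without prior bounds)} For a given $T$, the design does not use
$\sigma$. If $\mu$ and $M$ are unknown as well, choose $\mu=1/\log T$, $M=T$
and $\delta=1/T$. For every stabilizable system and every $\sigma$ in
Assumption \ref{ass:noise}, the hypotheses of Theorem \ref{th:main} then hold
for all sufficiently large $T$. \qedp
\end{rem}
\smallskip

\begin{rem}
\emph{(Size of the program)} One may multiply $S$ and $X_1$ on the right by a
matrix whose columns are an orthonormal basis of the row space of
$\col(S,X_1)$. This preserves the hypotheses of Theorem \ref{th:design} and
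reduces the LMI in \eqref{sdp} to size at most $3n+m$. \qedp
\end{rem}

\section{Optimality of the experiment length}

We now show that the exponents of $\sigma$ and $\mu$ in the noise term of
\eqref{length} cannot be improved. An \emph{open-loop method} of length $T$
draws $u_{[0,T-1]}$, with entries in $[-1,1]$, from a distribution that does
not depend on the system. It then maps the record, possibly with further
randomization, to a causal finite-dimensional LTI state-feedback controller.
The method may use $n,m,\mu,\sigma$ and $\delta$.
\smallskip

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,\mu_0>0$ with the following property. Let
$n\ge8$, $m\ge1$, $0<\mu\le\mu_0$, $\sigma\ge\mu$ and $0<\delta\le1/10$.
Suppose that an open-loop method of length $T$ returns a stabilizing controller
with probability at least $1-\delta$ whenever the system has margin $\mu$,
$\|\Theta\|\le2$, $x(0)=0$, $w=0$ and Assumption \ref{ass:noise} holds. Then
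\[
T\ge c_0\,\frac{\sigma^2}{\mu^4}\log\frac1\delta .
\]
\end{theorem}
\smallskip

The hard systems pass the input through a narrow band-pass filter before it
reaches a slowly growing oscillation. We write them with one real input and
four complex states, which amount to eight real states:
\begin{equation}\label{hard}
\begin{aligned}
x_1(k+1)&=e^{\ii\theta}\big((1-\varepsilon)x_1(k)+\varepsilon u(k)\big),\\
x_j(k+1)&=e^{\ii\theta}\big((1-\varepsilon)x_j(k)+\varepsilon x_{j-1}(k)\big),
\qquad j=2,3,\\
x_4(k+1)&=e^{\ii\theta}\big((1+\varepsilon)x_4(k)+\gamma\varepsilon y(k)+e(k)\big),
\qquad y:=2\,{\rm Re}\big(x_2-(1+s_0)x_3\big).
\end{aligned}
\end{equation}
Here $e$ is a real process noise and $\gamma\in\{1,2,3\}$. The transfer
function from $u$ to $y$ is
\begin{equation}\label{F}
F_\theta(z)=\varphi\Big(\frac{e^{-\ii\theta}z-1}{\varepsilon}\Big)
+\varphi\Big(\frac{e^{\ii\theta}z-1}{\varepsilon}\Big),\qquad
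\varphi(s):=\frac{s-s_0}{(s+1)^3}.
\end{equation}

\begin{lem}\label{lem:three}
There are absolute constants $s_0\in(1,2)$, $C_2\ge1$ and
$\varepsilon_0\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$ and
$\theta\in[\pi/4,3\pi/4]$, the three systems \eqref{hard} have margin
$\varepsilon/C_2$ and $\|\Theta\|\le2$, and no causal finite-dimensional LTI
controller stabilizes all three.
\end{lem}
\smallskip

\emph{Proof.} See the Appendix. \qedp
\smallskip

\emph{Proof of Theorem \ref{th:lower}.} Adding states with $x(k+1)=0$ and
inputs with no effect preserves the conclusions of Lemma \ref{lem:three}, so we
may take $n=8$ and $m=1$. Let $\varepsilon=C_2\mu$, with
$\mu_0\le\varepsilon_0/C_2$. All integrals below are over the unit circle with
normalized measure.

We first choose a frequency at which the input has little power. For $|z|=1$
and $s=(z-1)/\varepsilon$ we have $|s+1|\ge1$, so
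\[
|\varphi(s)|\le\frac{4}{|s+1|^2}=\frac{4\varepsilon^2}{|z-(1-\varepsilon)|^2}.
\]
The right-hand side is at most $4$, and its integral is
$4\varepsilon/(2-\varepsilon)\le4\varepsilon$. Hence
$\|F_\theta\|_\infty\le8$ and $\int|F_\theta|\le8\varepsilon$. Also, for each
$z$ on the circle, the average of $|F_\theta(z)|$ over
$\theta\in[\pi/4,3\pi/4]$ is at most $32\varepsilon$. The Fourier transform
$\hat u$ of the input satisfies $\int|\hat u|^2\le T$. We can therefore fix
$\theta$ such that
\begin{equation}\label{power}
\mathbb E\int|F_\theta|\,|\hat u|^2\le32\varepsilon T .
\end{equation}

Next we concentrate the noise near that frequency. Let $e$ be a centred
stationary Gaussian sequence, independent of the method, with spectral density
$\tau|F_\theta|$, where
\[
\tau=\frac{\sigma^2T}{16\varepsilon T+24\log(1/\delta)} .
\]
The covariance $\Sigma\succ0$ of $e_{[0,T-1]}$ satisfies
$\tr\Sigma\le8\tau\varepsilon T$ and $\|\Sigma\|\le8\tau$. By
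\cite[Lemma 1]{laurent}, with probability at least $1-\delta$,
\[
\|D\|^2=|e_{[0,T-1]}|^2\le2\tr\Sigma+3\|\Sigma\|\log(1/\delta)\le\sigma^2T .
\]
Let $\mathbb P_\gamma$ be the joint law of the record and the controller under
system $\gamma$, and let $\mathcal E_\gamma$ be the event that the controller
does not stabilize system $\gamma$. Conditioning on $e$ gives
$\mathbb P_\gamma(\mathcal E_\gamma)\le2\delta\le1/5$. By Lemma
\ref{lem:three}, there is a $\gamma$ with
$\mathbb P_1(\mathcal E_\gamma)\ge1/3$. For this $\gamma$, the data-processing
inequality for the Kullback--Leibler divergence yields
\begin{equation}\label{kl1}
{\rm KL}(\mathbb P_1\|\mathbb P_\gamma)\ge
\frac13\log\frac1{6\delta}+\frac23\log\frac{2}{3(1-2\delta)}
\ge c_1\log\frac1\delta
\end{equation}
with an absolute constant $c_1>0$.

Given $u$, the signal $y$ is known, and the record is a function of
$(\gamma\varepsilon y+e)_{[0,T-1]}$ that does not depend on $\gamma$. Writing
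$\bar y=y_{[0,T-1]}$, we have
\[
\bar y^\top\Sigma^{-1}\bar y
=\max_{a\in\mathbb R^T}\big(2a^\top\bar y-a^\top\Sigma a\big)
\le\sup_a\int|F_\theta|\big(2|\hat a||\hat u|-\tau|\hat a|^2\big)
\le\frac1\tau\int|F_\theta|\,|\hat u|^2 .
\]
The formula for the divergence between two Gaussian laws and \eqref{power} now
give
\begin{equation}\label{kl2}
{\rm KL}(\mathbb P_1\|\mathbb P_\gamma)
\le2\varepsilon^2\,\mathbb E\,\bar y^\top\Sigma^{-1}\bar y
\le\frac{64\varepsilon^3T}{\tau}
=\frac{1024\,\varepsilon^4T}{\sigma^2}
+\frac{1536\,\varepsilon^3}{\sigma^2}\log\frac1\delta .
\end{equation}
Since $\varepsilon^3/\sigma^2\le C_2^3\mu$, the last term is at most
$(c_1/2)\log(1/\delta)$ if $\mu_0$ is small enough. Comparing \eqref{kl1} with
\eqref{kl2} proves the theorem. \qedp

\section{Input-output data: the case of MIMO systems}\label{sec:io}

In \cite[Section VI]{dpt}, output feedback is reduced to state feedback by
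taking past inputs and outputs as the state. That realization is in general
uncontrollable when there are several outputs or the order is overestimated;
see \cite{li} for a remedy based on an auxiliary system. Theorem \ref{th:main}
applies to it directly, because it is stabilizable.

Consider
\begin{equation}\label{io}
x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k)\in\mathbb R^p,
\end{equation}
with $(A,B)$ stabilizable and $(C,A)$ observable. Let $\nu$ be any upper bound
on $n$, start the experiment at time $-\nu$, and set
$\chi(k)=\col(y_{[k-\nu,k-1]},u_{[k-\nu,k-1]})$. For the analysis, choose $K_o$
such that $A_o:=A-K_oC$ is nilpotent, and define the matrix $\Gamma$ by
\[
\Gamma\chi(k)=\sum_{j=1}^{\nu}A_o^{j-1}\big(Bu(k-j)+K_oy(k-j)\big).
\]
Let $\mathcal A\chi+\mathcal Bu$ be the vector obtained from $\chi$ by
discarding the oldest output and input and appending $C\Gamma\chi$ and $u$.
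\smallskip

\begin{corollary}
The pair $(\mathcal A,\mathcal B)$ is stabilizable. Suppose that it has margin
$\mu$, that $\|[\mathcal B\ \ \mathcal A]\|\le M$, and that $v,w$ are fixed
before the input is drawn and satisfy $|v(k)|,|w(k)|\le\bar\sigma$. Let $T$
satisfy \eqref{length} with $n$ replaced by $(m+p)\nu$ and
\[
\sigma=\bar\sigma\Big(1+(1+\|K_o\|)\sum_{j=0}^{\nu-1}\|CA_o^j\|\Big).
\]
Let $K$ be the gain of Theorem \ref{th:main} for this dimension, with $\chi$ in
place of $\zeta$. Then, with probability at least $1-\delta$, the controller
$u=K\chi$ makes the noise-free system \eqref{io} asymptotically stable.
\end{corollary}
\smallskip

\emph{Proof.} Since $A_o^\nu=0$, for all $\chi$ and $u$ we have
\[
\Gamma(\mathcal A\chi+\mathcal Bu)=A_o\Gamma\chi+K_oC\Gamma\chi+Bu
=A\Gamma\chi+Bu .
\]
If $A+BK_0$ is Schur stable, the feedback $u=K_0\Gamma\chi$ thus drives
$\Gamma\chi$ to zero. The appended entries then tend to zero, and so does
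$\chi$. This proves stabilizability.

Iterating $x(k+1)=A_ox(k)+Bu(k)+K_oy(k)+v(k)-K_ow(k)$ gives
\[
x(k)=\Gamma\chi(k)+\sum_{j=1}^\nu A_o^{j-1}\big(v(k-j)-K_ow(k-j)\big).
\]
Hence $\chi(k+1)=\mathcal A\chi(k)+\mathcal Bu(k)+d(k)$, where $d$ depends on
neither the input nor the initial state and $|d(k)|\le\sigma$. By Theorem
\ref{th:main}, $\mathcal A+\mathcal BK$ is Schur stable with probability at
least $1-\delta$. In the noise-free closed loop, after $\nu$ steps we have
$x(k)=\Gamma\chi(k)$ and $\chi(k+1)=(\mathcal A+\mathcal BK)\chi(k)$, so both
$x$ and $\chi$ tend to zero. \qedp
\smallskip

With the tuning of Remark \ref{rem:free} and $T$ sufficiently large, the bound
$\nu$ is the only information about the system that the design uses.

\section{Discussion and conclusions}\label{sec:end}

Stabilization from noisy data is governed by the stabilizability margin, and
requires excitation only along harmonic vectors. For bounded open-loop
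experiments and input-independent noise, Theorems \ref{th:main} and
\ref{th:lower} determine the worst-case experiment length. For fixed $n\ge8$,
$m$ and $M\ge2$, small $\mu$, $\sigma\ge\mu$ and $\delta\le1/10$, it is
$\sigma^2\mu^{-4}\log(1/\delta)$ up to a constant and a power of $\log(1/\mu)$.

These results have limits. The guarantee relies on the assumed margin, and
feasibility of \eqref{sdp} is not by itself a certificate of stability. For a
controllable system and exact data, the experiment in \cite{dpt} is much
shorter than ours. The state of an unstable system grows during any long
open-loop experiment, and we have assumed that the linear model remains valid
and that computations are exact. We do not claim that the factor $n(n+m)$ is
optimal. Finally, the lower bound uses process noise and an input chosen in
advance. It leaves open the best rate under a bound on measurement noise alone,
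and the best rate for experiments that adapt the input to the measurements.

\appendix

\subsection{Proof of Lemma \ref{lem:margin}}

(i) Let $1-\mu/2\le|z|\le1$, $z_0=z/|z|$ and $N=(z_0I-A-BK_0)^{-1}$. Then
$\|(z-z_0)N\|\le1/2$. So $z$ is not an eigenvalue of $A+BK_0$, and
$G(z)=G(z_0)(I+(z-z_0)N)^{-1}$ has norm at most $2/\mu$. Cauchy's estimate on
the circle $|z|=1-\mu/2$ gives the claim.

(ii) Extend $d$ by zero and let $r(k)=\sum_{j\ge1}G_jd(k-j)$. Then
$\|r\|\le\|d\|/\mu$, and $\xi-r$ is a trajectory of \eqref{sys} starting at
$\bar x$. Hence $|\bar x|_{P_*}\le\|\xi-r\|\le\|\xi\|+\|d\|/\mu$.

(iii) Taking $\xi=0$, $d(-1)=-\bar x$ and $d(k)=0$ for $k\ge0$ in (ii) gives
$P_*\preceq\mu^{-2}I$. By \eqref{riccati},
$P_*-A_*^\top P_*A_*\succeq I\succeq\mu^2P_*$. Evaluating this on an
eigenvector of $A_*$ gives $\rho^2\le1-\mu^2$. \qedp

\subsection{Proof of Lemma \ref{lem:filter}}

We follow \cite[Section 2.1]{ostrovskii}. Let $\bar A=A^{2\ell}$. By the
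Cayley--Hamilton theorem, the vectors $a\in\mathbb R^{2n}$ with
$\sum_{s=0}^{2n-1}a_s\bar A^s=0$ form a subspace of dimension $r\ge n$. Let
$\Omega=[\Omega_{st}]_{s,t=0}^{2n-1}$ be the orthogonal projector onto it, and
set $h(2\ell i)=r^{-1}\sum_{s-t=i}\Omega_{st}$, with $h=0$ elsewhere. Then $h$
is even and $h(0)=1$. Its Fourier transform is $r^{-1}c^*\Omega c$, where
$c\in\mathbb C^{2n}$ has entries of modulus one, and so it takes values in
$[0,2]$. This gives the convolution bound and $|h(j)|\le h(0)$. Finally, since
the columns of $\Omega$ lie in the subspace,
\[
\sum_jh(j)A^{L+j}=\frac1r\sum_t\bar A^{2n-t}\sum_s\Omega_{st}\bar A^s=0 ,
\]
which completes the proof. \qedp

\subsection{Proof of Lemma \ref{lem:pulse}}

Let $\xi=\col(u,x)$ and $\Theta\xi=\lambda x$ with $|\lambda|=1$. Let $\psi(k)$
equal $1$ on $[-\ell,0]$, vanish for $k\le-2\ell$ and for $k\ge\ell$, and be
linear on the two remaining intervals. The sequence $\psi(k)\lambda^k\xi$
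solves \eqref{sys} with the additive disturbance
\[
d(k)=(\psi(k+1)-\psi(k))\lambda^{k+1}x .
\]
This disturbance is supported on $[-2\ell,-\ell-1]\cup[0,\ell-1]$ and satisfies
$|d(k)|\le1/\ell$. With $r(k)=\sum_{j\ge1}G_jd(k-j)$, the sequence
$\tilde\xi(k)=\psi(k)\lambda^k\xi-r(k)$ is a trajectory of \eqref{sys}. By
\eqref{par}, $\mu\ell\ge6$, and hence
\[
\|\tilde\xi\|\le\sqrt{3\ell}+\mu^{-1}\sqrt{2/\ell}\le2\sqrt\ell .
\]
We have $\psi(0)=1$ and $\psi(2\ell i)=0$ for $i\ne0$, so the second quantity
in the statement equals $\sum_i|r(2\ell i)|$. If $d(t)\ne0$ and $2\ell i>t$,
then $2\ell i-t>\ell$. Lemma \ref{lem:margin}(i) therefore gives
\[
\sum_i|r(2\ell i)|\le\sum_t|d(t)|\sum_{j>\ell}\|G_j\|
\le\frac8{\mu^2}e^{-\mu\ell/2}\le\frac\vartheta2 ,
\]
by the choice of $\ell$. \qedp

\subsection{Proof of Lemma \ref{lem:random}}

(i) The interval $\mathcal I$ has $N=T-4L\ge T/2$ elements. The matrix
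$\Phi_c^\top\Phi_c$ is a finite section of the block Toeplitz operator with
Hermitian symbol
\[
f(\omega)=\sum_{s,t\in\mathcal I,\ |s-t|\le2L}e^{\ii(s-t)\omega}u(s)u(t)^\top .
\]
It thus suffices to prove that $\sup_\omega\|f(\omega)-NI\|\le N/2$. The
Hanson--Wright inequality \cite{rv} states that, for a vector $z$ of
independent uniform signs and a real matrix $V$,
\[
\mathbb P\big(|z^\top Vz-\tr V|>t\big)
\le2\exp\big(-c\min\{t^2/\|V\|_F^2,\ t/\|V\|\}\big),
\]
where $c>0$ is absolute and $\|\cdot\|_F$ is the Frobenius norm. For fixed
$\omega$ and a unit vector $a\in\mathbb C^m$, the real number $a^*f(\omega)a$
is such a form, with $\tr V=N$, $\|V\|\le4L+1$ and $\|V\|_F^2\le N(4L+1)$. It
differs from $N$ by more than $N/8$ with probability at most $2e^{-c'T/L}$,
where $c'>0$ is absolute.

Take a union bound over $13L$ equally spaced frequencies and a $1/4$-net of the
unit sphere of $\mathbb C^m$ with at most $81^m$ points. Passing from the net
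to the matrix norm costs a factor $2$. Passing from the grid to all frequencies
costs another factor $2$, by Bernstein's inequality for trigonometric
polynomials of degree $2L$. The required bound therefore fails with probability
at most $26L\cdot81^me^{-c'T/L}$. Since $\beta^2\ge8L(n+m)\log(3q/\delta)$,
this is at most $\delta/3$ when $C_1$ is large enough.

(ii) Assume $Y\ne0$, and let $y(k)$ denote its columns. Then
$Y\Phi=\sum_{t\in\mathcal I}\sum_{i=1}^mu_i(t)V_{ti}$, where $V_{ti}$ has
$y(t-j)$ in the column of lag $j$ and input $i$, for $|j|\le2L$, and zeros
elsewhere. We have $\sum V_{ti}V_{ti}^\top\preceq m(4L+1)YY^\top$. The matrix
$\sum V_{ti}^\top V_{ti}$ is block diagonal with respect to $i$, and each block
has trace at most $(4L+1)\|Y\|_F^2\le n(4L+1)\|Y\|^2$. Both sums thus have norm
at most $q\|Y\|^2$.

By \cite[Theorem 4.1.1]{tropp}, if these two norms are at most $s^2$, a sum of
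$d_1\times d_2$ matrices with independent uniform signs has norm at least $t$
with probability at most $(d_1+d_2)e^{-t^2/(2s^2)}$. Here $d_1+d_2\le q$, and
$t=\beta\|Y\|$ gives probability at most $\delta/3$. \qedp

\subsection{Proof of Lemma \ref{lem:three}}

\emph{Choice of $s_0$.} By Montel's theorem, the meromorphic functions on the
disc $|s-1|<1$ that omit the values $1,2,3$ form a normal family, and are
therefore equicontinuous at $s=1$ in the spherical metric. Hence there is
$r_0\in(0,1)$ such that no such function vanishing at $s=1$ has a pole in
$|s-1|\le r_0$. Set $s_0=1+r_0/2$.

\emph{No common controller.} Let $z(s)=e^{\ii\theta}(1+\varepsilon s)$, which
has modulus greater than one for $|s-1|<1$. Since
$|e^{2\ii\theta}-1|\ge\sqrt2$, formula \eqref{F} gives
$F_\theta(z(s))=\varphi(s)+O(\varepsilon^2)$ on $|s-1|\le r_0$, uniformly in
$\theta$. By Rouch\'e's theorem, for small $\varepsilon$ the function
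$F_\theta$ has a zero $z_1=z(s_1)$ with $|s_1-1|<r_0$.

Fix a controller. The parameter $\gamma$ enters the real closed-loop matrix
through a term of rank one, so the characteristic polynomial has the form
$p_0+\gamma p_1$. For $\gamma=0$ the state $x_4$ is autonomous, which gives
$p_0(z(1))=0$.

We claim that $p_1(z_1)=0$. Let $(A_f,B_f,C_f)$ be the real realization of
$F_\theta$ with state $x_f$ formed by $x_1,x_2,x_3$. In the closed-loop
characteristic matrix at $z_1$, the rows belonging to $x_f$ represent the
linear forms $(z_1I-A_f)x_f-B_fu$. Multiplying them by $C_f(z_1I-A_f)^{-1}$
gives $C_fx_f-F_\theta(z_1)u=y$. Changing $\gamma$ adds multiples of this form
to the rows belonging to $x_4$, and so leaves the determinant unchanged. This
proves the claim.

If the controller stabilized all three systems, then $p_0+\gamma p_1$ would
have no zero in $|z|\ge1$ for $\gamma=1,2,3$. In particular, $p_0$ and $p_1$
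would have no common zero there. The function $-p_0(z(s))/p_1(z(s))$ would then
be meromorphic on $|s-1|<1$, omit $1,2,3$, vanish at $1$, and have a pole at
$s_1$. This contradicts the choice of $r_0$.

\emph{Margin and norm.} Consider the real continuous-time system
\[
\dot x_1=-x_1+u,\quad \dot x_2=-x_2+x_1,\quad \dot x_3=-x_3+x_2,\quad
\dot x_4=x_4+\gamma(x_2-(1+s_0)x_3).
\]
Its only unstable eigenvalue is $1$, and this eigenvalue is controllable
because $\varphi(1)\ne0$. For each $\gamma$, fix a real row vector $k_\gamma$
such that $u=k_\gamma x$ gives a Hurwitz closed-loop matrix $M_1$. Under
$u=2\,{\rm Re}(k_\gamma x)$, the noise-free system \eqref{hard} becomes
\[
x(k+1)=e^{\ii\theta}\big((I+\varepsilon M_1)x(k)+\varepsilon M_2\bar x(k)\big),
\]
where $\bar x$ is the complex conjugate of $x$, and the real matrices $M_1,M_2$
do not depend on $\varepsilon$ or $\theta$. In the coordinates
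$\col(x,\bar x)/\sqrt2$, which are unitarily related to the real ones, the
characteristic matrix has off-diagonal blocks of norm $O(\varepsilon)$ and
diagonal blocks
\[
N_\pm(z)=zI-e^{\pm\ii\theta}(I+\varepsilon M_1).
\]
In the norm given by a quadratic Lyapunov function for $M_1$, the matrix
$I+\varepsilon M_1$ has norm at most $1-c\varepsilon$ for some $c>0$ and all
small $\varepsilon$. Hence $\|N_\pm(z)^{-1}\|=O(1/\varepsilon)$ for $|z|\ge1$.
Moreover, each $z$ is at distance at least $1/\sqrt2$ from one of
$e^{\pm\ii\theta}$, so one of the two inverses is $O(1)$. Eliminating that
block perturbs the other by $O(\varepsilon^2)$, and the Schur complement
therefore has an inverse of norm $O(1/\varepsilon)$. By the block inversion
formula, the closed-loop resolvent exists and is $O(1/\varepsilon)$, uniformly
in $|z|\ge1$, $\theta$ and $\gamma$. As the gains are bounded, the systems have
margin $\varepsilon/C_2$ for an absolute constant $C_2$. Finally,
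$\|\Theta\|=1+O(\varepsilon)\le2$ for small $\varepsilon$. \qedp

\end{document}
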